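\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Ex}{Example}
\DeclareMathOperator{\tr}{tr}

\title{An elementary consistency proof for spectral clustering\\ under the degree-corrected distribution-free model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Qing's error bound for row-normalized spectral clustering in weighted networks. It uses only Markov's inequality and basic linear algebra. The noise is bounded by weighting the steps of a walk, and the algorithm is analyzed through the projection onto its leading eigenvectors. No matrix concentration inequality, perturbation theorem or clustering theorem is invoked. The resulting bound is smaller than the original by a factor equal to the number of communities, and the proof also covers unbounded edge weights. We show by an example that the original proof's tacit restriction to small error bounds cannot simply be dropped.
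\end{abstract}

\section*{Introduction}
Community detection asks for the hidden groups of nodes in an observed network. The stochastic block model \cite{SBM} and its degree-corrected version \cite{DCSBM} are the usual settings in which to study it. For networks with real edge weights, Qing \cite{Qing} introduced the Degree-Corrected Distribution-Free Model (DCDFM), which prescribes the means of the weights and leaves their distribution open. The main theorem of \cite{Qing} states that a spectral algorithm, nDFA, has clustering error $\hat f=O(R)$ with probability $1-o(n^{-3})$, where the rate $R$ is given in Eq (\ref{rate}) below.

The proof in \cite{Qing} follows the scheme of \cite{RCY,QR,LR} and rests on several outside results. The noise is bounded by the matrix Bernstein inequality, which \cite{Tropp} derives from Lieb's concavity theorem. Sample and population eigenvectors are aligned by a rotation, using a form of the Davis--Kahan theorem from \cite{LR}. Further lemmas give the norms and the separation of the rows of the population eigenvector matrix. Finally, k-means is handled by a lemma of Joseph and Yu \cite{JY}, which is deduced from a theorem of Awasthi and Sheffet \cite{AS}. The closest analyses known to us, \cite{QR,LR}, treat the clustering step directly. They still align eigenvectors, and they still need a substantial concentration theorem. The elementary approach to matrix concentration in \cite{TroppElem} avoids Lieb's theorem, but passes through symmetrization and the matrix Khintchine inequality.

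This paper proves the theorem from first principles. It differs from the earlier work as follows.

(a) The noise bound (Lemma \ref{noise}) comes from one scalar moment inequality and an induction on the length of a walk. The trace method is classical \cite{FK}, and charging a walk step by step is the idea behind the factor-assignment schemes of \cite{HKPX,KPX}. We observe that here two weights suffice, and that one can afford to sum over \emph{all} walks. Walks need not be classified, and entries need not be symmetrized or recentered after truncation. Unbounded weights are therefore covered at no extra cost.

(b) The deterministic part never mentions the population eigenvectors. It compares two projections, so there is no rotation to choose, and the ideal cluster centers are orthonormal by definition. The ingredients are known, and we prove each in the few lines it needs: the normalized membership matrix of \cite{LR}, McSherry's low-rank comparison \cite{McSherry}, the passage from $\mathbb{R}^K$ to $\mathbb{R}^n$ (see \cite{CCFM,Zhang}), and the count of misplaced nodes in \cite{RCY,QR,LR}.

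(c) We obtain $\min(\hat f,1)\le CR/K$, where $K$ is the number of communities and $C$ is an absolute constant. The lemma of \cite{JY} assumes that its error parameter is small, so the argument of \cite{Qing} yields $\hat f=O(R)$ for small $R$, although the theorem there does not display this restriction. Our bound gives that conclusion with a factor $K$ to spare. It gives $\hat f=O(R)$ for every $R$ when the communities have comparable sizes. With no restriction of either kind the claim $\hat f=O(R)$ is false (Proposition \ref{counter}).

\textbf{\textit{Notations.}}
Write $[m]=\{1,\ldots,m\}$. For a matrix $M$, the symbols $M'$, $M(i,:)$, $M(:,j)$, $\|M\|$ and $\|M\|_F$ stand for its transpose, $i$-th row, $j$-th column, spectral norm and Frobenius norm. On vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $l_1$-norm. Eigenvalues of a symmetric matrix are ordered so that $|\lambda_1(M)|\ge|\lambda_2(M)|\ge\cdots$, with ties broken arbitrarily. Logarithms are natural.

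\section*{Degree-Corrected Distribution-Free Model}
There are $n\ge2$ nodes, partitioned into nonempty communities $\mathcal{C}_1,\ldots,\mathcal{C}_K$ of sizes $n_1,\ldots,n_K$. Node $i$ has label $\ell(i)=k$ if $i\in\mathcal{C}_k$. The $n\times K$ membership matrix is given by $Z(i,k)=\mathbf{1}\{\ell(i)=k\}$. The connectivity matrix $P\in\mathbb{R}^{K\times K}$ is symmetric and invertible, and is scaled so that $\max_{k,l}|P(k,l)|=1$. Each node has a parameter $\theta(i)>0$, and $\Theta=\mathrm{diag}(\theta)$. The extreme values of $n_k$ and $\theta(i)$ are written $n_{\min},n_{\max}$ and $\theta_{\min},\theta_{\max}$.

\begin{definition}[\cite{Qing}]
A random real symmetric $n\times n$ matrix $A$ follows $DCDFM_n(K,P,Z,\Theta)$ if its entries $A(i,j)$, $i\le j$, are independent and
\[
\mathbb{E}[A]=\Omega:=\Theta ZPZ'\Theta .
\]
\end{definition}

\section*{Algorithm: nDFA}
Let $d_k=(\sum_{i\in\mathcal{C}_k}\theta(i)^2)^{1/2}$, $D=\mathrm{diag}(d_1,\ldots,d_K)$ and $V=\Theta ZD^{-1}$. The columns $v_1,\ldots,v_K$ of $V$ are unit vectors with disjoint supports, so they are orthonormal. Since $\Omega=V(DPD)V'$ and $d_k^2\ge\theta_{\min}^2n_{\min}$, we have
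\begin{equation}\label{factor}
V=\Omega V(DPD)^{-1},\qquad \|(DPD)^{-1}\|\le\frac1\lambda,\qquad\text{where }\lambda:=|\lambda_K(P)|\,\theta_{\min}^2n_{\min}.
\end{equation}
The projection $\Pi=VV'$ has columns
\begin{equation}\label{columns}
\Pi(:,i)=a_iv_{\ell(i)},\qquad\text{where }a_i:=\frac{\theta(i)}{d_{\ell(i)}}\ge\frac{\theta_{\min}}{\theta_{\max}\sqrt{n_{\max}}}.
\end{equation}
Thus the direction of the $i$-th column of $\Pi$ reveals the label of node $i$. We will see that Algorithm \ref{alg} clusters the directions of the columns of an estimate of $\Pi$.

\begin{algorithm}[ht]
\caption{nDFA \cite{Qing}}\label{alg}
\begin{algorithmic}[1]
\Require $A$ and $K$.
\Ensure Labels $\hat\ell:[n]\to[K]$.
\State Form $\hat U\in\mathbb{R}^{n\times K}$ from orthonormal eigenvectors of $A$ for $\lambda_1(A),\ldots,\lambda_K(A)$.
\State Scale each nonzero row of $\hat U$ to unit length, and call the result $\hat U_*$.
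\State Return a k-means labeling $\hat\ell$ of the rows of $\hat U_*$ with $K$ clusters.
\end{algorithmic}
\end{algorithm}

The \emph{cost} of a labeling is the sum of the squared distances from the points to the means of their clusters. As usual in this theory, a k-means labeling is one of least cost. Remark \ref{approx} covers approximate minimizers.

\section*{Consistency of nDFA}
Set $H=A-\Omega$. We work under the two assumptions of \cite{Qing}.
\begin{assumption}\label{A1}
The quantities $\tau=\max_{i,j}|H(i,j)|$ and $\gamma=\max_{i,j}\frac{\mathrm{Var}(A(i,j))}{\theta(i)\theta(j)}$ are finite.
\end{assumption}
\begin{assumption}\label{A2}
With $\sigma:=(\gamma\theta_{\max}\|\theta\|_1)^{1/2}$, we have $\tau^2\log n\le\sigma^2$.
\end{assumption}
As defined, $\tau$ is random, so Assumption \ref{A2} is an event. We say that a bound holds \emph{under the assumptions with probability at least $1-\delta$} if the event that Assumption \ref{A2} holds and the bound fails has probability at most $\delta$. When Assumption \ref{A2} holds almost surely, as Bernstein's inequality would require, this has its ordinary meaning.

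\begin{lemma}\label{noise}
Under $DCDFM_n(K,P,Z,\Theta)$ and Assumptions \ref{A1} and \ref{A2}, with probability at least $1-n^{-4}$,
\[
\|H\|\le25\,\sigma\sqrt{\log n}.
\]
\end{lemma}
\begin{proof}
If $\sigma=0$, then $H=0$ almost surely. Otherwise put $t=\sigma/\sqrt{\log n}$ and $X(i,j)=H(i,j)\mathbf{1}\{|H(i,j)|\le t\}$, so that $X=H$ whenever Assumption \ref{A2} holds. The variances $s_{ij}=\mathbb{E}[H(i,j)^2]$ satisfy $\sum_js_{ij}\le\gamma\theta(i)\|\theta\|_1\le\sigma^2$. For every integer $m\ge1$,
\begin{equation}\label{moment}
\bigl|\mathbb{E}[X(i,j)^m]\bigr|\le\frac{s_{ij}}{t}\cdot t^{m-1}.
\end{equation}
For $m\ge2$ this follows from $|X(i,j)|^m\le H(i,j)^2t^{m-2}$. For $m=1$ it follows from $\mathbb{E}[H(i,j)]=0$ and $|X(i,j)-H(i,j)|\le H(i,j)^2/t$.

Consider walks $i_0,i_1,\ldots,i_q$ in the complete undirected graph on $[n]$, with loops. Give a step along the edge $\{i,j\}$ the weight $s_{ij}/t$ if the walk has not used that edge before, and the weight $t$ if it has. The weight of a walk is the product of the weights of its steps. An edge used $m$ times contributes exactly the right side of Eq (\ref{moment}). By independence, $|\mathbb{E}[X(i_0,i_1)\cdots X(i_{q-1},i_q)]|$ is therefore at most the weight of the walk.

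Take any walk with fewer than $q$ steps. Its possible next steps along unused edges have total weight at most $\sigma^2/t$. At most $q$ next steps follow used edges, and these have total weight at most $qt$. By induction, all walks with $q$ steps together weigh at most $n(\sigma^2/t+qt)^q$. Since $\tr X^q$ is a sum over the closed walks, for even $q$ we get
\[
\mathbb{E}\|X\|^q\le\mathbb{E}\tr X^q\le n(\sigma^2/t+qt)^q.
\]
As $3\log n>2$, there is an even $q$ between $5\log n$ and $8\log n$. For this $q$ we have $\sigma^2/t+qt\le9\sigma\sqrt{\log n}$, and Markov's inequality gives
\[
\mathbb{P}\bigl(\|X\|>25\sigma\sqrt{\log n}\bigr)\le n(9/25)^q\le ne^{-q}\le n^{-4}.\qedhere
\]
\end{proof}

Let $\hat{\mathcal{C}}_k=\{i:\hat\ell(i)=k\}$. The clustering error of \cite{JY} and the rate of \cite{Qing} are
\begin{equation}\label{rate}
\hat f=\min_{\pi}\max_{k\in[K]}\frac{|\mathcal{C}_k\,\triangle\,\hat{\mathcal{C}}_{\pi(k)}|}{n_k},
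\qquad
R=\frac{\gamma\theta_{\max}^3K^2n_{\max}\|\theta\|_1\log n}{\lambda_K^2(P)\,\theta_{\min}^6n_{\min}^3},
\end{equation}
where $\pi$ ranges over the permutations of $[K]$ and $\triangle$ is the symmetric difference. We can now prove the main result.

\begin{theorem}\label{main}
Let $\hat\ell$ be the output of nDFA, and let $C=400^2$. Under $DCDFM_n(K,P,Z,\Theta)$ and Assumptions \ref{A1} and \ref{A2}, with probability at least $1-n^{-4}$,
\[
\min(\hat f,1)\le\frac{CR}{K}.
\]
In particular, $\hat f\le CR/K=O(R)$ as soon as $CR<K$.
\end{theorem}
\begin{proof}
Let $\hat\Pi=\hat U\hat U'$. The following three steps hold for every symmetric matrix $A$.

\emph{Step 1: the projections are close.}
First, $\|(I-\hat\Pi)A\|\le\|H\|$. This is trivial if $K=n$. Otherwise, since $\Omega$ has rank $K$, the span of the first $K+1$ eigenvectors of $A$ contains a unit vector $x$ with $\Omega x=0$, and
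\[
\|(I-\hat\Pi)A\|=|\lambda_{K+1}(A)|\le\|Ax\|=\|Hx\|\le\|H\|.
\]
Hence $\|(I-\hat\Pi)\Omega\|\le2\|H\|$, and Eq (\ref{factor}) gives $\|(I-\hat\Pi)V\|\le2\|H\|/\lambda$. Both projections have rank $K$, and $V$ has $K$ columns, so
\begin{equation}\label{step1}
\|\hat\Pi-\Pi\|_F^2=2K-2\tr(V'\hat\Pi V)=2\|(I-\hat\Pi)V\|_F^2\le\frac{8K\|H\|^2}{\lambda^2}.
\end{equation}

\emph{Step 2: the directions of their columns are close.}
Put $x_i=\hat U\,\hat U_*(i,:)'\in\mathbb{R}^n$ and $r_i=\|\hat U(i,:)\|$. Then $\|x_i\|\le1$. The column $\hat\Pi(:,i)=r_ix_i$ has length $r_i$, and the column $\Pi(:,i)=a_iv_{\ell(i)}$ has length $a_i$. Two uses of the triangle inequality give
\[
a_i\|x_i-v_{\ell(i)}\|\le|a_i-r_i|+\|r_ix_i-a_iv_{\ell(i)}\|\le2\|\hat\Pi(:,i)-\Pi(:,i)\|.
\]
Squaring, summing and using Eq (\ref{columns}), we get
\begin{equation}\label{step2}
S:=\sum_{i}\|x_i-v_{\ell(i)}\|^2\le\frac{4\theta_{\max}^2n_{\max}}{\theta_{\min}^2}\|\hat\Pi-\Pi\|_F^2.
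\end{equation}

\emph{Step 3: few nodes are misplaced.}
The linear isometry $y\mapsto\hat Uy$ carries the rows of $\hat U_*$ to the points $x_i$, so $\hat\ell$ is a k-means labeling of these points as well. Let $c_k$ be the mean of the $x_i$ with $\hat\ell(i)=k$, or $0$ if there are none. A mean minimizes the sum of squared distances, so the true labeling costs at most $S$. Hence $\sum_i\|x_i-c_{\hat\ell(i)}\|^2\le S$, and
\[
\sum_i\|c_{\hat\ell(i)}-v_{\ell(i)}\|^2\le2S+2S=4S.
\]
For each $k$, let $v_{g(k)}$ be a nearest point to $c_k$ among $v_1,\ldots,v_K$, and let $\mathcal{M}=\{i:g(\hat\ell(i))\ne\ell(i)\}$. The $v_k$ are at mutual distance $\sqrt2$, so $\|c_{\hat\ell(i)}-v_{\ell(i)}\|\ge\sqrt2/2$ for $i\in\mathcal{M}$. Thus $|\mathcal{M}|\le8S$.

If $|\mathcal{M}|<n_{\min}$, every community has a node outside $\mathcal{M}$, so $g$ is onto and hence a permutation. Then $\mathcal{C}_k\,\triangle\,\hat{\mathcal{C}}_{g^{-1}(k)}\subseteq\mathcal{M}$ for all $k$, which gives $\hat f\le|\mathcal{M}|/n_{\min}$. Otherwise $1\le|\mathcal{M}|/n_{\min}$. In both cases, Eqs (\ref{step1}) and (\ref{step2}) yield
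\begin{equation}\label{det}
\min(\hat f,1)\le\frac{8S}{n_{\min}}\le\frac{256\,K\theta_{\max}^2n_{\max}\|H\|^2}{\lambda_K^2(P)\,\theta_{\min}^6n_{\min}^3}.
\end{equation}
It remains to insert $\|H\|^2\le625\,\gamma\theta_{\max}\|\theta\|_1\log n$ from Lemma \ref{noise}.
\end{proof}

\begin{remark}\label{approx}
If the cost of $\hat\ell$ is at most $\alpha\ge1$ times the least cost, then $4S$ in Step 3 becomes $2(1+\alpha)S$. The theorem then holds with $C$ multiplied by $(1+\alpha)/2$.
\end{remark}

For communities of comparable sizes, no condition on $R$ is needed.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, with probability at least $1-n^{-4}$, we have $\hat f\le CR\,n_{\max}/n_{\min}$. Consequently,
\begin{itemize}
\item if $n_{\max}/n_{\min}=O(1)$, then $\hat f=O(R)$;
\item if moreover $K=O(1)$ and $\theta_{\min},\theta_{\max}$ are both of order $\sqrt\rho$, then $\hat f=O\bigl(\frac{\gamma\log n}{\lambda_K^2(P)\rho n}\bigr)$.
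\end{itemize}
\end{corollary}
\begin{proof}
If $CR<K$, apply Theorem \ref{main}. Otherwise $\hat f\le n/n_{\min}\le Kn_{\max}/n_{\min}\le CR\,n_{\max}/n_{\min}$. The two special cases follow by substitution.
\end{proof}

The next example shows how the theorem applies to unbounded weights.

\begin{Ex}
Let $A(i,j)\sim\mathrm{Normal}(\Omega(i,j),\sigma_A^2)$ with $\sigma_A>0$. Then $\gamma=\sigma_A^2/\theta_{\min}^2$ and $\sigma^2\ge n\sigma_A^2$. By the Gaussian tail bound and a union bound, Assumption \ref{A2} fails with probability at most $2n^2\exp(-n/(2\log n))$. So the bound of Theorem \ref{main} holds unconditionally with probability $1-o(n^{-3})$.
\end{Ex}

The error $\hat f$ can be much larger than $1$ when a large community is split and one part is merged with a small community. For this reason $\min(\hat f,1)$ cannot be replaced by $\hat f$ for all values of the parameters, even with $R$ in place of $R/K$.

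\begin{proposition}\label{counter}
For every odd $n\ge17$ there is a DCDFM with $K=2$ that satisfies Assumptions \ref{A1} and \ref{A2} surely, has $R=O(\log n)$, and gives $\hat f>(n-1)/8$ with probability at least $1/n$.
\end{proposition}
\begin{proof}
Let $N=n-1$, $\mathcal{C}_1=[N]$, $\mathcal{C}_2=\{n\}$, $P=I_2$, $\Theta=I_n$ and $b=2/(N-4)$. Let $\xi\in\{-1,1\}^N$ be uniformly random, let $\mathbf{1}\in\mathbb{R}^N$ be the vector of ones, and set
\[
A=\begin{bmatrix}\mathbf{1}\mathbf{1}'&b\xi\\ b\xi'&1\end{bmatrix}.
\]
Then $\tau=b$ and $\gamma=b^2$, both assumptions hold, and $R=4b^2Nn\log n=O(\log n)$.

Suppose that $\xi'\mathbf{1}=0$, which has probability $\binom{N}{N/2}2^{-N}\ge1/n$. Then $(\mathbf{1}',0)'$ and $(2\xi'/N,1)'$ are eigenvectors of $A$, with eigenvalues $N$ and $\mu=N/(N-4)$. Since $A$ has rank at most $3$ and trace $N+1$, its only other nonzero eigenvalue is $1-\mu$. These two eigenvectors are therefore the leading ones. Up to the signs of its columns, $\hat U_*$ has last row $(0,1)$ and $N/2$ rows equal to each of
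\[
y_\pm=\frac{(\sqrt{N+4},\,\pm2)}{\sqrt{N+8}}.
\]
Separating the rows $y_-$ from all the others costs at most $\|(0,1)-y_+\|^2<2$.

Now take any labeling with $\hat f\le N/8$. Since $n_2=1$, the cluster matched with $\mathcal{C}_2$ contains at most $N/8$ nodes of $\mathcal{C}_1$. The other cluster then contains at least $3N/8$ disjoint pairs of rows $y_+,y_-$. Each pair costs at least $\|y_+-y_-\|^2/2=8/(N+8)$. The total cost is at least $3N/(N+8)\ge2$, so this is not a k-means labeling.
\end{proof}

\begin{remark}
A deeper noise bound, which is not used above, shows that the order $\log n$ in Proposition \ref{counter} is the true threshold. Suppose that $\sigma>0$ and Assumption \ref{A2} holds almost surely. Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH} prove the following. If a symmetric $n\times n$ matrix $H$ has independent centered entries on and above the diagonal, all bounded by $t$ in absolute value, and the variances in each row sum to at most $\sigma^2$, then
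\[
\mathbb{P}(\|H\|\ge4\sigma+u)\le n\exp\bigl(-u^2/(ct^2)\bigr)\qquad(u\ge0),
\]
where $c$ is an absolute constant. Take $t=\sigma/\sqrt{\log n}$ and $u=\sqrt{5c}\,\sigma$. Then Eq (\ref{det}) gives $\min(\hat f,1)=O(R/(K\log n))$ with probability at least $1-n^{-4}$. Hence $\hat f=O(R)$ holds for all $R$ up to a small constant times $K\log n$.
\end{remark}

\section*{Conclusion}
The consistency of nDFA under DCDFM follows from a weighted count of walks, a comparison of two projections, and the fact that k-means does at least as well as the true labeling. This argument improves the rate of \cite{Qing} by a factor $K$ and allows unbounded weights. Independence enters only through Lemma \ref{noise}. The deterministic bound in Eq (\ref{det}) therefore also applies to networks with dependent weights, whenever $\|A-\Omega\|$ can be controlled.

\end{document}
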